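# On the Expressive Power of Clipped Depthwise Quaternion Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear depthwise networks on two-dimensional images, made of a pointwise layer, independent cascades of $3\times3$ convolutions, and a second pointwise layer. Spectral clipping controls the product of the spectral norms of the layers, which is a certificate for the Lipschitz constant. We ask by what factor this certificate must exceed the true Lipschitz constant when the network approximates a real filter of radius $k$.

Over the real and complex numbers, the worst-case factor is of order $k$ up to logarithms, whatever the width and depth. Over the quaternions it is at most $\pi/2$ for every $k$, and no smaller constant works for all $k$. For zero-phase filters, one quaternion channel achieves the factor $1$. At fixed accuracy, depth $k^{4+o(1)}$ suffices, and it is necessary in the worst case for any bounded factor. For full convolutions with $m$ input channels, the worst-case quaternionic factor is of order $\sqrt m$.

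## 1 Introduction

Quaternions let the channels of a pixel be filtered as a single number. This idea gave rise to the Quaternion Fourier Transform (QFT) of color images [2], and later to quaternionic convolutional networks [3, 4]. Non-commutativity is usually regarded as the price of this representation. In particular, the QFT reduces a quaternionic convolution only to $2\times2$ blocks [1, 6].

Sfikas and Retsinas [1] used these blocks to clip the singular values of quaternionic layers, extending the method of [5]. Their test network is built from depthwise convolutions, and it clearly outperformed a real depthwise network with more parameters. They attributed the gap to a much greater expressive power of quaternionic depthwise cascades, and placed such layers between real depthwise and full convolution. They gave no proof.

This paper proves a quantitative form of that explanation for linear networks under clipping. Some constraint is needed for the question to make sense, since a wide enough real network can write any filter as a sum of shifts. We therefore measure a network by its *certificate*, the product of the spectral norms of its layers. Let $f$ be a real filter supported in $[-k,k]^2$ with Lipschitz constant $1$, to be approximated in spectral norm within a fixed $\varepsilon\in(0,1)$. Channels are mixed only at the input and the output. Our contributions are as follows.

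1. If $f$ is zero-phase, that is $f[-n]=f[n]$, then **one quaternion channel with certificate $1$** suffices (Theorem 3.6).
2. For arbitrary $f$, $O(\log k)$ quaternion channels with **certificate $\pi/2$** suffice (Theorem 3.7). For approximation of all filters to arbitrary accuracy, $\pi/2$ is optimal at any width and depth (Theorem 4.7).
3. Over $\mathbb R$ and $\mathbb C$, some zero-phase filters need **certificate at least $ck/(\log k)^{3/2}$**, at any width and depth. The value $2k+1$ always suffices (Theorem 4.6).
4. The quaternionic constructions have **depth $k^{4+o(1)}$**. For any bounded certificate and any width, some filters need depth at least $ck^4/(\log k)^6$ (Theorem 4.8).
5. For full convolutions of norm $1$ with $m$ input channels, certificate $\pi\sqrt m$ suffices over $\mathbb H$, and the order $\sqrt m$ is optimal (Proposition 5.1).

Section 2 explains the mechanism and its relation to earlier work. Section 3 contains the constructions and Section 4 the lower bounds. Section 5 treats full convolutions, and Section 6 concludes. Notation and standard estimates are collected in the Appendix.

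## 2 Difficulties and Benefits associated with clipped cascades

Clipping creates three difficulties.

a) *Energy is never recovered.* The only lossless layers are shifts multiplied by unit constants. A long cascade that transmits a fixed share of its input must consist mostly of layers close to these.

b) *Commuting layers add their phases.* Over $\mathbb R$ or $\mathbb C$, the phases of almost lossless layers essentially lie in a fixed finite-dimensional space. Adding more of them does not enlarge it.

c) *Part of a quaternionic cascade is commutative.* The determinant of its $2\times2$ symbol is the symbol of a real cascade. This is the source of the constant $\pi/2$.

The benefit of $\mathbb H$ is that each layer can rotate about its own axis. Rotations about different axes do not add, and their products can depend on frequency in an almost arbitrary way.

This principle is known in other fields. Its qualitative form appears in ensemble control of spins [12]. The one-variable factorization in Lemma 3.3 is that of Shinnar–Le Roux pulse design [13] and of quantum signal processing [14, 15]. Versions in several variables, including arithmetic on rotation angles by nesting, are studied in [16, 17]. We use these ideas in Section 3.2. Our contributions are the construction with the optimal depth exponent for clipped $3\times3$ layers, the constant $\pi/2$, and the lower bounds.

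In the neural network literature, factorization into short filters without norm constraints is studied in [7, 8]. The loss of expressive power caused by norm constraints is discussed in [9, 10], and exponentials of skew convolutions are used to build orthogonal layers in [11]. We know of no earlier result showing an unbounded gap between the certificates of quaternionic and commutative depthwise networks.

## 3 Matrix forms: clipped cascades and the filters they express

### 3.1 Depthwise networks and their symbols

Let $\mathbb A\in\{\mathbb R,\mathbb C,\mathbb H\}$. A *kernel* is a finitely supported map $h:\mathbb Z^2\to\mathbb A$. It acts on $\ell^2(\mathbb Z^2;\mathbb A)$ by left convolution,
$$(h*x)[n]=\sum_m h[n-m]\,x[m].$$
We write $\|h\|$ for the spectral norm of this operator and $|h|_2$ for the Euclidean norm of the coefficients, so $|h|_2\le\|h\|$. A *clipped layer* is a kernel with $\|h\|\le1$. Layers have radius at most $1$, that is size $3\times3$, unless stated otherwise. A *clipped cascade* of depth $L$ is a convolution of $L$ clipped layers.

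A *depthwise network* of width $W$ and depth $L$ applies three operations in turn:

- a real-linear map $B$ into $\mathbb A^W$, at each pixel;
- a cascade $F_w=h_{w,L}*\dots*h_{w,1}$, on each channel $w$;
- a real-linear map $C$ out of $\mathbb A^W$, at each pixel.

Its certificate is
$$\Lambda=\|C\|\,\|B\|\prod_{l=1}^L\max_w\|h_{w,l}\|.$$
Until Section 5, the input and the output are single real channels. The network is then convolution with a real kernel.

**Proposition 3.1.** *The kernels of networks of depth $L$ and certificate at most $\Lambda$ are exactly $\Lambda$ times the convex combinations of kernels $\operatorname{Re}F$, where $F$ is a clipped cascade of depth $L$. A combination of $W$ terms is realized with width $W$.*

*Proof.* Rescale the layers to be clipped, moving the scalars into $C$. Write $B1=(b_w)$ and $Cy=\sum_w\operatorname{Re}(\bar c_wy_w)$. The kernel is $\sum_w\operatorname{Re}(\bar c_wF_wb_w)$. The unit factors of $b_w$ and $\bar c_w$ can be absorbed in the first and last layers. We have $\sum_w|b_w||c_w|\le\Lambda$, and $0$ is a clipped cascade. Conversely, weights $\lambda_w$ are realized by $b_w=c_w=\sqrt{\Lambda\lambda_w}$. $\square$

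A real or complex kernel has the symbol $\hat h(\theta)=\sum_nh[n]e^{in\cdot\theta}$ on $\mathbb T^2$, and $\|h\|=\max|\hat h|$. For a quaternionic kernel, put
$$M_h(\theta)=\sum_n\chi(h[n])e^{in\cdot\theta},\qquad \chi(a+b\mathbf j)=\begin{pmatrix}a&b\\-\bar b&\bar a\end{pmatrix}\quad(a,b\in\mathbb C).$$
This is the counterpart on $\mathbb Z^2$ of the $2\times2$ blocks in [1, Section 4]. Let $h^H[n]=\overline{h[-n]}$.

**Proposition 3.2 (General properties).**

1. *We have $M_{g*h}=M_gM_h$, $M_{h^H}=M_h^H$, $\|h\|=\max_\theta\|M_h(\theta)\|$ and $|h|_2^2=\frac12\int\operatorname{tr}M_h^HM_h$.*
2. *The symbol of $\operatorname{Re}h$ is $\frac12\operatorname{tr}M_h$.*
3. *If $h_0,\dots,h_3$ are the real components of $h$, then $\det M_h$ is the symbol of the real kernel $\sum_ah_a*h_a$. This kernel is nonzero if $h\ne0$.*
4. *If $h$ is even, then $M_h=\chi(\tilde h)$, where $\tilde h(\theta)=\sum_nh[n]\cos(n\cdot\theta)\in\mathbb H$. Thus $\|h\|=\max|\tilde h|$, and the functions $\tilde h$ multiply under convolution.*

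*Proof.* The map $\chi$ identifies $\mathbb H\otimes\mathbb C$ with the complex $2\times2$ matrices, isometrically for the normalized Frobenius norm. After complexification and the Fourier transform, convolution becomes left multiplication by $M_h$. This gives (1), and the identities in (2)–(4) follow by substitution. If $n$ is the lexicographically largest point of the support of $h$, the kernel in (3) equals $|h[n]|^2$ at $2n$. $\square$

For even $h$, the function $\tilde h$ is the unnormalized QFT of $h$ for every axis, so it lists the left eigenvalues of [1, Proposition 3.5]. On periodic $N\times N$ images the symbols are restricted to a grid, so our constructions work for all $N$ at once. Our lower bounds concern the norm on $\mathbb Z^2$, which is the supremum over all $N$.

### 3.2 Products of Fourier kernels with different axes

The next lemma is the classical factorization [13, 15] in quaternionic form. We identify $i$ with $\mathbf i$.

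**Lemma 3.3.** *Let $M$ be even. Let $P(s)$ be a complex trigonometric polynomial with only even frequencies, degree at most $M$, and $|P|\le1$. There are a unit quaternion $u$, pure unit quaternions $\mu_1,\dots,\mu_{M'}$ with $M'\le M$, and a complex function $Q$ such that*
$$u\,e^{\mu_1s}\cdots e^{\mu_{M'}s}=P(s)+Q(s)\mathbf j .$$

*Proof.* By the Fejér–Riesz theorem in the variable $e^{2is}$, we can write $1-|P|^2=|Q|^2$, where $Q$ has even frequencies and degree at most $M$. Then $U=P+Q\mathbf j$ has modulus $1$.

Now let $U$ be any quaternionic trigonometric polynomial of modulus $1$ whose frequencies all have the same parity. Let its top term be $a\cos Ns+b\sin Ns$, with $N\ge1$. The terms of frequency $2N$ in $|U|^2$ vanish, so $|a|=|b|$ and $\operatorname{Re}(\bar ab)=0$. Hence $\mu=a^{-1}b$ is a pure unit and the top term is $ae^{\mu Ns}$. The other terms have degree at most $N-2$. So $Ue^{-\mu s}$ has degree at most $N-1$ and frequencies of one parity. Induction completes the proof. $\square$

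Put
$$\alpha_1=\theta_1,\qquad\alpha_2=\theta_2,\qquad\alpha_3=-\theta_1-\theta_2,\qquad x_a=\cos\alpha_a.$$
A *word of length $T$* is a function
$$u\prod_{l=1}^Te^{\mu_lt_lx_{a_l}(\theta)},$$
where $|u|=1$, the $\mu_l$ are pure units, and $t_l\in[-1,1]$. Unit constants can be moved to the left by rotating the axes. Thus products of words are words, with lengths adding, and conjugation by a unit constant preserves length.

We need some bookkeeping. Functions will come in families indexed by $k\ge2$ and possibly by other parameters, with all constants uniform over the family. Costs, scales and numbers of summands will lie between $1$ and $k^{O(1)}$.

- A family of real functions $g$ on $\mathbb T^2$ has **cost $T$** if the following holds for all $A,\gamma>0$, with a constant $C$ depending on $A,\gamma$. For every $t\in[-1,1]$, the function $e^{\mathbf itg}$ is uniformly within $Ck^{-A}$ of a word of length at most $Ck^\gamma T$.
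- A family of smooth real functions on $\mathbb R$ or $\mathbb R^2$ has **scale $m$** if, for each $j\ge0$, its derivatives of order $j$ are bounded by $C_jm^j$.

**Lemma 3.4.**

*(a) Each $x_a$ has cost $1$. Costs add under sums and are preserved by bounded scalar multiples.*

*(b) If $g$ is bounded and has cost $T$, and $\varphi$ has scale $m$, then $\varphi\circ g$ has cost $mT$.*

*(c) If $g,g'$ are bounded and have costs $T,T'$, then $gg'$ has cost $T+T'$.*

*(d) Let $G(x_1,x_2)$ have scale $m$ and vanish unless $x_2$ lies in one of two intervals of length $\ell$, where $1/m\le\ell\le4$. As a function of $\theta$, it has cost $m^2\ell$.*

*Proof.* (a) Exponentials with axis $\mathbf i$ commute, and errors add in a product of unit quaternions.

(b) Rescale so that $|g|\le1$. Cut $\varphi$ off inside $(-\pi/2,\pi/2)$, without changing it on $[-1,1]$, and extend it with period $\pi$. Take an even $M$ comparable to $mk^\gamma$. By Jackson's theorem, $e^{it\varphi}$ is within $Ck^{-2A}$ of a polynomial $P$ with even frequencies and degree at most $M$. After a rescaling we may assume $|P|\le1$.

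In Lemma 3.3 we then have $|Q|^2=1-|P|^2\le Ck^{-2A}$. So the product given there is within $Ck^{-A}$ of $e^{\mathbf it\varphi(s)}$. Substitute $s=g(\theta)$. Each factor $e^{\mu g}$ equals $pe^{\mathbf ig}\bar p$ for a unit constant $p$. Replace it by a word of length $Ck^\gamma T$, with error at most $Ck^{-A}/M$. The total length is at most $Ck^{2\gamma}mT$, and $\gamma$ is arbitrary.

(c) Use $4gg'=(g+g')^2-(g-g')^2$ and apply (b) to a cutoff of $s^2$.

(d) Fix a smooth compactly supported $\omega$ with $\sum_{j\in\mathbb Z}\omega(y-j)=1$. Put $\tau=1/(mk^\gamma)$ and $y_j=x_2/\tau-j$. Taylor's formula gives
$$G=\sum_j\sum_{\nu<N}\frac{\tau^\nu\,\partial_2^\nu G(x_1,j\tau)}{\nu!}\cdot\omega(y_j)\,y_j^\nu+O(k^{-\gamma N}).$$
Take $N\ge A/\gamma$. There are $O(\ell/\tau)$ nonzero terms. Each is a function of $x_1$ times a function of $x_2$, both of scale $1/\tau$. By (a)–(c), the sum has cost $\ell/\tau^2=m^2\ell k^{2\gamma}$. $\square$

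### 3.3 Zero-phase filters with one quaternion channel

Expanding a filter row by row in Chebyshev polynomials would be too expensive, because the coordinate $\cos\alpha$ degenerates where $\sin\alpha=0$. We use instead, at each frequency, the best two of the three coordinates $x_a$.

**Proposition 3.5.** *Fix $\varepsilon\in(0,1)$. For each even real kernel $f$ of radius at most $k$ with $\|f\|\le1$, there is a function $g$ with $|g-\hat f|\le\varepsilon$, such that the family of these $g$ has cost $k^2$.*

*Proof.* Let $p(x_1,x_2)$ be the polynomial, affine in each variable, that agrees with $\hat f$ on $E=\{0,\pi\}^2$. It is bounded by $1$ and has cost $1$. Put $f_0=\hat f-p$. Bernstein's inequality gives $|f_0(\theta)|\le Ck\operatorname{dist}(\theta,E)$.

Let $\rho_0$ be a power of two comparable to $c\varepsilon/k$, with $c$ small. Fix a smooth nonincreasing $w$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Define
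$$\psi_{\rho_0}(x)=w\Big(\frac{1-x^2}{\rho_0^2}\Big),\qquad\psi_\rho(x)=w\Big(\frac{1-x^2}{\rho^2}\Big)-w\Big(\frac{4(1-x^2)}{\rho^2}\Big)$$
for $\rho=2\rho_0,4\rho_0,\dots,1$. These functions are nonnegative and sum to $1$, and $\psi_\rho$ has scale $\rho^{-2}$. On the support of $\psi_\rho(\cos\alpha)$ we have $|\sin\alpha|\le2\rho$, and also $|\sin\alpha|\ge\rho/2$ if $\rho>\rho_0$.

Split $f_0$ into the $O(\log^3k)$ pieces
$$\psi_{\rho_1}(x_1)\psi_{\rho_2}(x_2)\psi_{\rho_3}(x_3)f_0.$$
Pieces in which at least two indices equal $\rho_0$ are supported within $C\rho_0$ of $E$. Their sum is bounded by $Ck\rho_0\le\varepsilon$, and we discard them. It remains to show that each other nonzero piece has cost $k^2$.

Any two of the $\alpha_a$ are coordinates on $\mathbb T^2$, in which $f_0$ is even and has degree at most $2k$. So we may assume $\rho_3\le\rho_2\le\rho_1=:\rho$, with $\rho_2>\rho_0$. From $|\sin\alpha_1|\le|\sin\alpha_2|+|\sin\alpha_3|$ we get $\rho\le8\rho_2$. Writing $f_0$ in the coordinates $(\alpha_1,\alpha_2)$, set
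$$G_\pm(x_1,x_2)=\psi_{\rho_1}(x_1)\psi_{\rho_2}(x_2)\,f_0(\arccos x_1,\pm\arccos x_2).$$
On the support, the $j$th derivative of $\arccos$ is $O(\rho^{1-2j})$ for $j\ge1$. By Bernstein's inequality and the chain rule, $G_\pm$ has scale $m=(1+k\rho)/\rho^2$. It vanishes unless $0\le1-|x_2|\le4\rho^2$. By Lemma 3.4(d), its cost is
$$4\rho^2m^2=4(\rho^{-1}+k)^2=O(k^2).$$

Since $f_0$ is even, the correct sign in $G_\pm$ is the sign of $\sin\alpha_1\sin\alpha_2=x_1x_2-x_3$. On the support, this product has modulus at least $\rho_1\rho_2/4$. Let $v$ be a fixed smooth step, equal to $0$ below $-1/4$ and to $1$ above $1/4$. The piece equals
$$\psi_{\rho_3}(x_3)\sum_\pm v\Big(\pm\frac{x_1x_2-x_3}{\rho_1\rho_2}\Big)G_\pm(x_1,x_2).$$
The factors other than $G_\pm$ have cost $\rho_0^{-2}=O(k^2)$ by Lemma 3.4(a)–(c). Hence so does the piece. $\square$

**Theorem 3.6.** *For all $\varepsilon,\gamma>0$ there is a constant $C$ with the following property. Let $f$ be an even real kernel of radius at most $k$, where $k\ge2$, with $\|f\|\le1$. Then there is a clipped cascade $F$ of at most $Ck^{4+\gamma}$ quaternionic $3\times3$ layers such that $\|\operatorname{Re}F-f\|\le\varepsilon$.*

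*Proof.* It suffices to obtain error $O(\varepsilon)$ for small $\varepsilon$. We may assume $k$ is large, at the expense of $C$. Take $g$ from Proposition 3.5 and put $y=(1-2\varepsilon)g$, so that $|y|\le1-\varepsilon$. By Lemma 3.4(b), $\arccos y$ has cost $k^2$. Thus $e^{\mathbf i\arccos y}$, whose real part is $y$, is within $\varepsilon$ of a word of length $T\le Ck^{2+\gamma/2}$.

For real $\tau$, the function
$$\tilde h=\frac{1+\mu\tau x_a}{\sqrt{1+\tau^2}}\tag{1}$$
comes from an even clipped $3\times3$ layer, and $|\tilde h-e^{\mu\tau x_a}|\le\tau^2$. Replace each factor $e^{\mu tx_a}$ of the word by $R=\lceil T/\varepsilon\rceil$ such layers with $\tau=t/R$. Absorb the unit constant in one layer. The total error is at most $T/R\le\varepsilon$, and the depth is $TR\le Ck^{4+\gamma}$. $\square$

Each layer (1) has only three nonzero taps. It is left unchanged by the clipping procedure of [1] with threshold $1$.

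### 3.4 Arbitrary filters

We will use the expansion
$$|\cos\phi|=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j+1}}{4j^2-1}\cos2j\phi.\tag{2}$$

**Theorem 3.7.** *For all $\varepsilon,\gamma>0$ there is a constant $C$ with the following property. Let $f$ be any real kernel of radius at most $k$, where $k\ge2$, with $\|f\|\le1$. Then $f$ is within $\varepsilon$ of a quaternionic depthwise network of certificate at most $\pi/2$, width at most $C\log k$ and depth at most $Ck^{4+\gamma}$.*

*Proof.* We write $\frac2\pi\hat f$ approximately as an average of all-pass symbols multiplied by even real symbols. Again it suffices to obtain error $O(\varepsilon)$.

Let $\operatorname{sg}(y)=\max(-1,\min(1,y/\varepsilon))$, and let $\Gamma(z)=|z|\operatorname{sg}(\operatorname{Re}z)$ for $|z|\le1$. Then $|\Gamma|\le1$, $\Gamma(\bar z)=\Gamma(z)$, and $\Gamma$ is $(1+1/\varepsilon)$-Lipschitz. Also $y\operatorname{sg}(y)$ differs from $|y|$ by at most $\varepsilon$. It follows that
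$$\mathbb E\,e^{i\phi}\Gamma(ze^{-i\phi})=\begin{cases}\frac2\pi z+O(\varepsilon)&\text{if $\phi$ is uniform modulo }2\pi,\\[2pt] z\,\mathbb E|\cos\phi|+O(\varepsilon)&\text{if $z$ is real and $\phi$ is symmetric.}\end{cases}\tag{3}$$
For the first case, shift $\phi$ by $\arg z$. In both cases the sine part vanishes by symmetry.

Let $t_1,t_2$ be independent centered Gaussians of variance $s^2$, and put
$$\phi_t(\theta)=t_1\sin\theta_1+t_2\sin\theta_2.$$
This is Gaussian with standard deviation $\sigma(\theta)=s(\sin^2\theta_1+\sin^2\theta_2)^{1/2}$. Taking expectations in (2) gives an alternating series with decreasing terms, so $\mathbb E|\cos\phi_t|\ge2/\pi$. Define
$$a_t(\theta)=\frac{2/\pi}{\mathbb E|\cos\phi_t(\theta)|}\;\Gamma\big(\hat f(\theta)e^{-i\phi_t(\theta)}\big).$$
This function is real, even and bounded by $1$. We claim that, for a suitable $s=O_\varepsilon(k)$,
$$\mathbb E\,e^{i\phi_t}a_t=\tfrac2\pi\hat f+O(\varepsilon)\quad\text{on }\mathbb T^2.\tag{4}$$

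Choose $\sigma_0=\sigma_0(\varepsilon)$ so that, when $\sigma\ge\sigma_0$, the law of $\phi_t$ modulo $2\pi$ is within $\varepsilon$ of uniform in total variation. For such $\theta$, the first case of (3) gives (4). If $\sigma<\sigma_0$, then $\theta$ is within $C\sigma_0/s$ of $\{0,\pi\}^2$, where $\hat f$ is real. With $s=C'\sigma_0k/\varepsilon^2$, Bernstein's inequality gives $|\operatorname{Im}\hat f(\theta)|\le\varepsilon^2$. Replacing $\hat f$ by its real part then costs $O(\varepsilon)$, and the second case of (3) gives (4).

The functions $a_t$ and $e^{i\phi_t}$ have Lipschitz constants $O_\varepsilon(k+|t|)$. Draw $W$ independent samples of $t$. By Markov's inequality, all of them satisfy $|t|\le2s\sqrt W$ with probability at least $1/2$. On that event, it is enough to control the sample mean on a grid of $O_\varepsilon(k^2W)$ points. By Hoeffding's inequality, some choice of $W=O_\varepsilon(\log k)$ samples satisfies (4) with the sample mean in place of the expectation.

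Each sampled $a_t$ is within $\varepsilon$ of a Jackson mean of degree $O_\varepsilon(k\sqrt{\log k})$. This mean is real, even and bounded by $1$, so Theorem 3.6 applies to it, with $\gamma/2$ in place of $\gamma$. The factor $e^{i\phi_t}$ is approximated by $O_\varepsilon(1+|t|^2)$ real clipped layers with symbols $(1+i\tau\sin\theta_a)/\sqrt{1+\tau^2}$, exactly as in (1). Convolution with a real kernel commutes with taking real parts. So $e^{i\phi_t}a_t$ is within $O(\varepsilon)$ of the symbol of $\operatorname{Re}F$ for a clipped cascade $F$ of the required depth. Proposition 3.1 finishes the proof. $\square$

## 4 Lower bounds on the certificate and the depth

In this section layers have radius at most a fixed $r\ge1$, and constants may depend on $r$. The value of the exponent $\beta>0$ may decrease from line to line.

### 4.1 Almost lossless layers

The *defect* of a clipped layer is $\delta(h)=1-|h|_2^2$. The defect of a cascade $h_L*\dots*h_1$ is $D=\sum_l\delta(h_l)$. Let $e_m$ be the unit impulse at $m$, and let
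$$\mathcal U=\{ue_m:\ |u|=1,\ |m|_\infty\le r\}.$$
The matrix $p_h=I-M_h^HM_h$ is positive semidefinite, has bounded degree, and has mean trace $2\delta(h)$. Therefore
$$\|e_0-h^H*h\|=\max\|p_h\|\le C\delta(h).\tag{5}$$

**Lemma 4.1.** *Every clipped quaternionic cascade satisfies $|F|_2\le C(1+D)^{-\beta}$.*

*Proof.* The function $\det p_h$ is nonnegative. By Proposition 3.2(3), it vanishes identically only if $p_h$ does. The positive semidefinite symbols of quaternionic kernels of radius at most $2r$ with mean trace $1$ form a compact set. Hence $\int\det p_h\ge c\,\delta(h)^2$. For $\delta(h)>0$, (5) gives
$$1-\|M_h\|^2=\lambda_{\min}(p_h)\ge\frac{\det p_h}{C\delta(h)}.$$
The right side is a nonnegative trigonometric polynomial of bounded degree, with mean at least $c\delta(h)$. Let $Q$ be the sum of these polynomials over the layers. Then $\|M_F\|^2\le e^{-Q}$ and $\max Q\ge cD$. For $D\ge1$, Lemma B.1 gives
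$$|F|_2^2\le\operatorname{meas}\{Q\le\sqrt D\}+e^{-\sqrt D}\le CD^{-\beta}.\qquad\square$$

**Lemma 4.2.** *There is an integer $N=N(r)$ such that every clipped quaternionic layer satisfies $\operatorname{dist}(h,\mathcal U)^N\le C\delta(h)$, with distance in $|\cdot|_2$. For $r=1$ one can take $N=2$.*

*Proof.* If $\delta(h)=0$, then $h^H*h=e_0$ by (5). Let $n_-,n_+$ be the lexicographic extremes of the support of $h$. The coefficient of $h^H*h$ at $n_+-n_-$ is $\overline{h[n_-]}\,h[n_+]\ne0$. So $n_+=n_-$ and $h\in\mathcal U$. The clipped layers form a compact semialgebraic set, and the first claim follows from Łojasiewicz's inequality.

Now let $r=1$. Write $h=ue_m*(e_0+b)$, where $ue_m$ is a nearest point of $\mathcal U$. Then $b[0]$ is real, and $b$ is supported in $S=\{-1,0,1\}^2-m$. Suppose $\delta(h)/|b|_2^2\to0$ along a sequence. Then $b\to0$, and we may assume that $m$ is constant and $b/|b|_2\to\zeta\ne0$. By (5),
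$$b+b^H+b^H*b=o(|b|_2^2).$$
Dividing by $|b|_2$ gives $\zeta^H=-\zeta$. So $\zeta[0]=0$ and $\zeta$ is supported in $S\cap(-S)$. Dividing by $|b|_2^2$ shows that $\zeta*\zeta=-\zeta^H*\zeta$ vanishes outside $S\cup(-S)$.

Let $n$ be the lexicographically largest point of the support of $\zeta$, and choose $a$ with $n_a\ne0$. Since $n\in S\cap(-S)$, we must have $m_a=0$. Then $2n\notin S\cup(-S)$. But $(\zeta*\zeta)[2n]=\zeta[n]^2\ne0$, a contradiction. $\square$

The next lemma turns a covering estimate into a hard filter.

**Lemma 4.3.** *For $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that the following holds for all large $k$. Let $\mathcal K$ be a set of real kernels with $|\cdot|_2\le1$. Suppose their restrictions to $[-k,k]^2$ are covered by $e^H$ Euclidean balls of radius $\eta$, where $H\ge1$. Then there is an even real kernel $f$ of radius at most $k$, with $\|f\|=1$, such that*
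$$g\in\Lambda\operatorname{conv}\mathcal K,\quad\|g-f\|\le\varepsilon\quad\Longrightarrow\quad\Lambda\ge\frac{c_\varepsilon}{\sqrt H/k+\eta}.$$

*Proof.* Let $q=\lfloor c'k\rfloor$, with $c'\le1/2$ small in terms of $\varepsilon$. Let $\xi$ be an even kernel on $[-q,q]^2$ whose values are otherwise independent random signs. Then $\int\hat\xi^2=(2q+1)^2$ and $\mathbb E\int\hat\xi^4\le12(2q+1)^4$. By the inequalities of Markov and Hölder, $\int|\hat\xi|\ge(2q+1)/5$ with probability at least $1/2$.

The centers of the balls may be taken of norm at most $1$. By Hoeffding's inequality, with probability greater than $1/2$ they all have inner product at most $C\sqrt H$ with $\xi$. Fix $\xi$ with both properties. Then
$$\langle g,\xi\rangle\le C\Lambda(\sqrt H+\eta k)\qquad\text{for }g\in\Lambda\operatorname{conv}\mathcal K.$$

Let $s=\lfloor k/4\rfloor$. Let $V$ be the tensor square of $\mathcal D_{q+s}\mathcal D_s/(2s+1)$, where $\mathcal D_j$ is the Dirichlet kernel. The Fourier coefficients of $V$ equal $1$ on $[-q,q]^2$ and vanish outside $[-k,k]^2$. By Cauchy–Schwarz and the choice of $c'$,
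$$\int|V|\le1+\frac{2q}{2s+1}\le\frac2{1+\varepsilon}.$$
Let $f$ be the kernel with symbol $V*\operatorname{sign}\hat\xi$, normalized to $\|f\|=1$. Then $\langle f,\xi\rangle\ge\frac{1+\varepsilon}2\int|\hat\xi|$. If $\|g-f\|\le\varepsilon$, it follows that $\langle g,\xi\rangle\ge\frac{1-\varepsilon}2\int|\hat\xi|$. Comparing the two bounds proves the lemma. $\square$

### 4.2 Real and complex cascades

A *phase of degree $K$* is a function $m\cdot\theta+\psi(\theta)$, where $m\in\mathbb Z^2$ and $\psi$ is a real trigonometric polynomial of degree at most $K$.

**Lemma 4.4.** *There is $K=K(r)$ such that every clipped complex layer has a factorization $\hat h=e^{i\phi_h}R_h$. Here $\phi_h$ is a phase of degree $K$ with uniformly bounded coefficients, and $R_h$ is entire with $|R_h-1|\le C\delta(h)$ on the strip $|\operatorname{Im}\theta|_\infty\le2$.*

*Proof.* If $\delta(h)$ is at least a small fixed constant, take $\phi_h=0$. Otherwise Lemma 4.2 gives $\hat h=ue^{im\cdot\theta}(1+\hat b)$, with $u$ complex, $|b|_2^N\le C\delta(h)$, and $|\hat b|\le1/2$ on the strip. Truncating the logarithmic series gives
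$$\log(1+\hat b)=P_1+iP_2+O(\delta(h))$$
on the strip, where $P_1,P_2$ are real trigonometric polynomials of degree at most $K=2rN$. For real $\theta$, (5) gives $\log|\hat h|=O(\delta(h))$, hence $P_1=O(\delta(h))$. Since the degree is bounded, the same holds on the strip. Take $\phi_h=m\cdot\theta+\arg u+P_2$. $\square$

Multiplying over the layers, every clipped complex cascade satisfies
$$\hat F=e^{i\Phi}R,\qquad|R|\le1,\qquad|\nabla R|\le CD\quad\text{on }\mathbb T^2,\tag{6}$$
where $\Phi$ is a phase of degree $K$. The degree does not depend on the depth.

**Proposition 4.5.** *For $k\ge2$, the restrictions to $[-k,k]^2$ of all clipped complex cascades, of all depths, are covered by $\exp(C\log^3k)$ Euclidean balls of radius $C/k$.*

*Proof.* Choose constants $A_1$ and then $A_2$ sufficiently large. If $D\ge k^{A_1}$, Lemma 4.1 gives $|F|_2\le C/k$. If $D<k^{A_1}$ and $\max|\nabla\Phi|\ge k^{A_2}$, apply Lemma B.2 with amplitude $Re^{-in\cdot\theta}$. It gives $|F[n]|\le Ck^{-2}$ for $|n|_\infty\le k$. Both cases are covered by a ball about $0$.

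In the remaining case we approximate $\hat F$ uniformly. Fix $\rho\le1$ so small that the symbol of any clipped layer varies by at most $1/4$ on any complex bidisc of radius $\rho$ with real center. Cover $[-\pi,\pi]^2$ by a bounded number of squares of side $\rho$. Consider one square $Q$ and its concentric bidisc $\Delta$ of radius $\rho$.

If $|\hat F|\le1/k$ on $Q$, approximate it there by $0$. Otherwise choose $\theta_0\in Q$ with $|\hat F(\theta_0)|>1/k$. At most $\log_2k$ layers satisfy $|\hat h(\theta_0)|<1/2$; call these exceptional. Replace each of them by a member of a $k^{-2}$-net of the clipped layers. This has error $O(1/k)$ and involves $\exp(C\log^2k)$ choices.

Every other layer satisfies $|\hat h|\ge1/4$ on $\Delta$, hence $|R_h|\ge c$ there. The product of their symbols is $e^G$, with $G$ holomorphic on $\Delta$ and $|G(\theta_0)|\le\log k+\pi$. Moreover,
$$\nabla G=i\nabla\Phi-i\sum_{\text{exceptional}}\nabla\phi_h+\sum_{\text{other}}\frac{\nabla R_h}{R_h}.$$
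On $\Delta$ the three terms are $O(k^{A_2})$, $O(\log k)$ and $O(D)$, by bounded degree and Cauchy's estimate. So $|G|\le k^{O(1)}$ on $\Delta$.

The square $Q$ lies in the bidisc of half the radius. Hence a Taylor polynomial of degree $O(\log k)$ approximates $G$ on $Q$ within $1/k$. Rounding its $O(\log^2k)$ coefficients, with total error $1/k$, leaves $\exp(C\log^3k)$ choices. Since $\operatorname{Re}G\le0$ on $Q$, each choice determines $e^G$ within $C/k$. Combine the choices over the squares and apply Parseval's identity. $\square$

**Theorem 4.6.** *Fix $r\ge1$ and $\varepsilon\in(0,1)$. There is $c>0$ such that, for all large $k$, some even real kernel $f$ of radius at most $k$ with $\|f\|=1$ has the following property. Every real or complex depthwise network within $\varepsilon$ of $f$, with layers of radius at most $r$ and any width and depth, has certificate*
$$\Lambda\ge\frac{c\,k}{(\log k)^{3/2}}.$$
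*Conversely, every real kernel $f$ of radius at most $k$ is realized exactly by a real network with $3\times3$ layers and certificate at most $(2k+1)\|f\|$.*

*Proof.* Real cascades are complex cascades, and taking real parts does not increase distances. Apply Proposition 3.1, Proposition 4.5 and Lemma 4.3, with $H=C\log^3k$ and $\eta=C/k$.

For the converse, write $f=\sum_nf[n]e_n$. Each $\pm e_n$ is a clipped cascade, and $\sum_n|f[n]|\le(2k+1)|f|_2\le(2k+1)\|f\|$. $\square$

These hard filters are zero-phase. By Theorem 3.6, one quaternion channel approximates them with certificate $1$.

### 4.3 Optimality of the constant $\pi/2$

**Theorem 4.7.** *Fix $r\ge1$ and $\Lambda<\pi/2$. Some real kernel $f$ with $\|f\|\le1$ is not a limit of quaternionic depthwise networks with layers of radius at most $r$ and certificate at most $\Lambda$.*

*Proof.* Put $\Psi=t\sin(K'\theta_1)$, where $K'=K(2r)+1$ and $t$ is large. Let
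$$\omega(t)=\sup\Big|\int e^{-2ij\Psi}\,\hat G\Big|,$$
the supremum being over all $j\ge1$ and all clipped real cascades $G$ with layers of radius at most $2r$.

We first show that $\omega(t)\to0$. Write $\hat G$ as in (6). Since $K'$ exceeds the degree of $\Phi$, the function $\partial_1(\Phi-2j\Psi)$ has a Fourier coefficient of modulus at least $t$. By Lemmas 4.1 and B.2, the integral is at most
$$C\min\{(1+D)^{-\beta},\ (1+D)\,t^{-\beta}\}.$$
This tends to $0$ uniformly in $D$.

Next, every complex $2\times2$ contraction $A$ satisfies
$$\operatorname{Re}\operatorname{tr}A\le|1+\det A|.\tag{7}$$
Indeed, its eigenvalues $z_1,z_2$ lie in the closed unit disc, $\operatorname{Re}(z_1+z_2)\le|z_1+\bar z_2|$, and
$$|1+z_1z_2|^2-|z_1+\bar z_2|^2=(1-|z_1|^2)(1-|z_2|^2)\ge0.$$
The function $|1+z|$ is subharmonic, so (2) and the maximum principle give
$$\frac{|1+z|}2\le\frac2\pi+\frac4\pi\operatorname{Re}\sum_{j\ge1}\frac{(-1)^{j+1}z^j}{4j^2-1}\qquad(|z|\le1).\tag{8}$$

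Let $F$ be a clipped quaternionic cascade. By Proposition 3.2(3), each power $(\det M_F)^j$ is the symbol of a clipped real cascade with layers of radius at most $2r$. Apply (7) to $A=e^{-i\Psi}M_F$, apply (8) to $z=\det A$, and integrate:
$$\operatorname{Re}\int e^{-i\Psi}\,\widehat{\operatorname{Re}F}\le\frac2\pi+C\omega(t).$$
By Proposition 3.1, every network $g$ of certificate at most $\Lambda$ therefore satisfies
$$\max|\hat g-e^{i\Psi}|\ge1-\Lambda\Big(\frac2\pi+C\omega(t)\Big).$$
Fix $t$ so that the right side is positive. Since $\Psi$ is odd, the Fejér means of $e^{i\Psi}$ are symbols of real kernels of norm at most $1$. A sufficiently close one is the required $f$. $\square$

### 4.4 Optimality of the depth

**Theorem 4.8.** *Fix $\Lambda\ge1$ and $\varepsilon\in(0,1)$. There is $c>0$ such that, for all large $k$, some even real kernel $f$ of radius at most $k$ with $\|f\|=1$ has the following property. Every quaternionic depthwise network within $\varepsilon$ of $f$, with $3\times3$ layers, certificate at most $\Lambda$ and any width, has depth at least $ck^4/(\log k)^6$.*

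*Proof.* Put $\eta=c_\varepsilon/(4\Lambda)$, with $c_\varepsilon$ from Lemma 4.3. Constants below may depend on $\eta$. We cover the clipped cascades of depth $L$ by balls of radius $\eta$.

Those with $|F|_2\le\eta$ need one ball. The others have $D\le C$ by Lemma 4.1. Write their layers as $u_le_{m_l}*(e_0+b_l)$, as in Lemma 4.2. That lemma and Cauchy–Schwarz give
$$\sum_l|b_l|_2\le C\sum_l\sqrt{\delta(h_l)}\le C\sqrt L.$$
Divide the layers into $J\le C\sqrt L$ consecutive groups, in each of which $\sum|b_l|_2\le3$. Shifts commute with all kernels, so
$$F=e_m*G_J*\dots*G_1,\qquad|m|_\infty\le L,$$
where $G_j$ is the product of the kernels $u_l(e_0+b_l)$ in group $j$. The weighted norm $\sum_n|G[n]|e^{|n|_\infty}$ is submultiplicative. Hence each $G_j$ belongs to the fixed set
$$\mathcal G=\Big\{G:\ \|G\|\le1,\ \sum_n|G[n]|e^{|n|_\infty}\le C\Big\}.$$

Truncate at radius $O(\log2J)$ and round the remaining $O(\log^22J)$ coefficients. This shows that $\mathcal G$ contains an $(\eta/J)$-net in spectral norm with at most $\exp(C\log^32J)$ elements. Errors add in a product of contractions. So the cascades of depth $L$, and hence their real parts, are covered by $e^H$ balls of radius $\eta$, with
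$$H=C\sqrt L\,\log^3(2L).$$

Take $L=\lfloor ck^4/(\log k)^6\rfloor$, with $c$ so small that $\sqrt H/k\le\eta$. Lemma 4.3 gives a filter for which networks of depth $L$ need certificate at least $2\Lambda$. Shallower networks are included by padding with identity layers. $\square$

The exponent $4$ can be read off from this proof. A filter has about $k^2$ free coefficients, so up to logarithms the layers must rotate by a total angle of about $k^2$. Clipping bounds the sum of the squared angles, and this forces about $k^4$ layers.

## 5 Application: full convolution layers

We now measure how far quaternionic depthwise networks are from full convolution. The target has several real input and output channels, and the pointwise maps $B,C$ are arbitrary real-linear maps.

**Proposition 5.1.** *Every real convolution of norm at most $1$, with a finitely supported kernel, $m$ inputs and any number of outputs, is a limit of quaternionic depthwise networks with $3\times3$ layers and certificate at most $\pi\sqrt m$. For every $m$, some such convolution with $m$ outputs needs certificate at least $(1-\varepsilon)\sqrt{m/8}$ for accuracy $\varepsilon$.*

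*Proof.* First let $m=1$. Consider a continuous symbol $A:\mathbb T^2\to\mathbb C^n$ with $|A|\le1$ and $A(-\theta)=\overline{A(\theta)}$. For a uniformly random $u\in\{\pm1\}^n$, put $f_u=u^TA$. Then $\mathbb E\,uf_u=A$ and $\mathbb E|f_u|^4\le3$. Let $f_u'=f_u/\max(1,|f_u|)$. Since $|f_u-f_u'|\le|f_u|^2/4$, Bessel's inequality gives
$$|A-\mathbb E\,uf_u'|\le\sqrt3/4<1/2.$$

By Fejér's theorem and Theorem 3.7, each $f_u'$ is a limit of networks of certificate at most $\pi/2$. Run these in parallel. Feed each with $2^{-n/2}$ times the input, and combine the outputs as $2^{-n/2}\sum_uu\,y_u$. Both operations have norm $1$. We obtain a network of certificate at most $\pi/2$ within $1/2$ of $A$.

Certificates are subadditive under sums of networks: clip the layers, balance $\|B\|=\|C\|$ in each summand, and place the channels side by side. Repeating the construction on the remainder thus gives any accuracy, with certificate at most $\frac\pi2\sum_{j\ge0}2^{-j}=\pi$. For $m$ inputs, treat the columns separately. The input map is block-diagonal, and summing the $m$ outputs costs a factor $\sqrt m$.

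For the lower bound, let $O$ be a real orthogonal $m\times m$ matrix with $|O_{ab}|^2\le2/m$, such as the normalized Hartley matrix. The symbol $A_{ab}(\theta)=O_{ab}e^{i(a\theta_1+b\theta_2)}$ is unitary, and its entries are orthogonal functions of $\theta$.

A network has symbol $G=\sum_wC_wS_wB_w$. Here the $S_w$ are $4\times4$ contractions, $B_w$ and $C_w$ are the blocks of $B$ and $C$, and $\|B\|\|C\|\le\Lambda$. If $\|G-A\|\le\varepsilon$ on $\mathbb T^2$, then
$$(1-\varepsilon)m\le\operatorname{Re}\int\operatorname{tr}A^HG\le2\sum_w\int\|B_wA^HC_w\|_F\le2\sqrt{\tfrac2m}\sum_w\|B_w\|_F\|C_w\|_F\le\sqrt{8m}\,\Lambda.$$
The last step uses Cauchy–Schwarz and $\|B\|_F\|C\|_F\le m\Lambda$. $\square$

## 6 Conclusion

Under spectral clipping, linear quaternionic depthwise networks approximate every real filter with a certificate within $\pi/2$ of its Lipschitz constant. Real and complex ones lose a factor almost proportional to the filter radius in the worst case, and neither width nor depth removes the loss. For full convolutions, the quaternionic loss is bounded in terms of the number of input channels alone. This gives a precise meaning to the intermediate position proposed in [1].

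The results do not cover nonlinear activations or pointwise mixing between the depthwise layers, and they do not say which filters training will find. The exact logarithmic factors in Theorems 4.6 and 4.8 remain open.

## Appendix

### A Notation conventions

The torus $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ carries normalized measure. The radius of a kernel is the largest $|n|_\infty$ in its support, and the degree of a trigonometric polynomial is defined in the same way. "Even" and "zero-phase" both mean $h[-n]=h[n]$. Distances between filters and networks are in spectral norm unless stated otherwise. The Frobenius norm is $\|\cdot\|_F$. Constants $c,C>0$ may change from line to line and never depend on $k$, the width or the depth.

### B Preliminaries on trigonometric polynomials

We use the following classical facts.

- *Bernstein's inequality* [19]. A partial derivative of a trigonometric polynomial $P$ of degree $k$ is bounded by $k\max|P|$.
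- *Jackson's theorem* [19]. A smooth periodic function $\varphi$ of one variable is within $C_jM^{-j}\max|\varphi^{(j)}|$ of a trigonometric polynomial of degree $M$. A function on $\mathbb T^2$ with Lipschitz constant $\lambda$ is within $C\lambda/M$ of its Jackson mean, which is its convolution with an even, nonnegative polynomial of degree at most $M$ and integral $1$.
- *Fejér–Riesz theorem.* A nonnegative trigonometric polynomial of degree $M$ in one variable equals $|q(e^{is})|^2$ for a polynomial $q$ of degree $M$.
- *Łojasiewicz's inequality* [18, Corollary 2.6.7]. Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set. If $g$ vanishes wherever $f$ does, then $|g|^N\le C|f|$ for some $N,C$.

The next two estimates are also standard. Their constants $C,\beta>0$ depend only on $K\ge1$.

**Lemma B.1.** *If $P\ne0$ is a trigonometric polynomial of degree at most $K$ on $\mathbb T^2$, then*
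$$\operatorname{meas}\{|P|\le t\max|P|\}\le Ct^\beta\qquad(t>0).$$

*Proof.* Assume $t<1$ and $\max|P|=1$. In one variable, write
$$|P(\theta)|=a\prod_j\frac{|e^{i\theta}-z_j|}{1+|z_j|},$$
with at most $2K$ factors. Each factor is at most $1$, so $a\ge1$. Where $|P|\le t$, some factor is at most $t^{1/(2K)}$. This happens on a set of measure $O(t^{1/(2K)})$.

In two variables, expand $P$ in $\theta_1$. Some coefficient, as a polynomial in $\theta_2$, has maximum at least $1/(2K+1)$. Its modulus is at least $\sqrt t$ outside a set of $\theta_2$ of measure $O(t^{1/(4K)})$. For the other values of $\theta_2$, apply the one-variable estimate in $\theta_1$. $\square$

**Lemma B.2.** *Let $\Phi$ be a phase of degree $K$ with $\lambda=\max|\nabla\Phi|\ge1$, and let $R\in C^1(\mathbb T^2)$. Then*
$$\Big|\int e^{i\Phi}R\Big|\le C\lambda^{-\beta}\big(\max|R|+\max|\nabla R|\big).$$

*Proof.* Choose $a$ with $\max|\partial_a\Phi|\ge\lambda/2$. By Lemma B.1, the set where $|\partial_a\Phi|\le\sqrt\lambda$ has measure at most $C\lambda^{-\beta}$. On each line in direction $a$ within $[-\pi,\pi]^2$, its complement splits into a bounded number of intervals on which $\partial_a\Phi$ is monotone. By van der Corput's first derivative test [19], the integral of $e^{i\Phi}$ over any subinterval of these is $O(\lambda^{-1/2})$. Integrate by parts against $R$, and then integrate in the other variable. $\square$
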